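# Group-Symmetric Inverse Problems Are as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that box-constrained reconstruction in Cartesian MRI, deblurring and periodic sparse-view CT is complete for linear programming under nearly-linear-time reductions. One fixed symmetric operator per image size suffices. Any sparse system of linear equations over a box can be written into the data alone, with size, accuracy and restricted strong convexity preserved up to polylogarithmic factors. Hence any worst-case acceleration obtained from group symmetry, by any algorithm, also holds for sparse problems with no symmetry. The hardness extends to MRI on every large grid and, with an arbitrarily small polynomial overhead, to the ordinary Radon transform with a bounded number of views.

## 1. Introduction

Our subject is the recovery of an image $x^\dagger\in[0,1]^d$ from data
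$$b=Ax^\dagger+w, \tag{1}$$
with forward operator $A$ and noise $w$, by means of the estimator
$$x^\star\in\arg\min_{x\in[0,1]^d} f(x):=\tfrac12\|Ax-b\|^2 . \tag{2}$$
Unmarked norms are Euclidean or spectral. Linear rates for projected gradient descent (PGD) are governed by $L=\|A\|^2$ and by restricted strong-convexity constants (Oymak et al., 2017), here
$$\mu_C=\inf_{x\in[0,1]^d,\ x\ne x^\dagger}\frac{\|A(x-x^\dagger)\|^2}{\|x-x^\dagger\|^2}.$$
When $\mu_C$ is tiny, one is left with the $O(1/t^2)$ rate of FISTA (Beck and Teboulle, 2009). Neither guarantee uses the symmetry of imaging operators.

Tang and Xu (2025) asked whether this symmetry can be turned into speed. They take a cyclic group $G$ of transforms $T_g$ and a symmetric subset $G_\star\ni\mathrm{Id}$. Their assumption, in the form their proof uses, is that on the descent cone
$$\frac1{|G_\star|}\sum_{g\in G_\star}\|AT_gv\|^2\ge\mu_{G_\star}\|v\|^2. \tag{3}$$
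Their Group-PGD then contracts at a rate set by $L/\mu_{G_\star}$, down to an error floor that depends on $\|T_gx^\dagger-x^\dagger\|$. They propose a multistage scheme and leave its speed-accuracy trade-off open. The underlying question is whether (2) itself is easier for symmetric operators than for general ones.

Known lower bounds do not decide this. Oracle bounds (Nemirovski and Yudin, 1983; Dereziński et al., 2026) hide the matrix from the algorithm, whereas an imaging operator is fixed and known. Without constraints this knowledge helps: Cartesian MRI and periodic deblurring are solved by FFTs, and fast direct solvers exist for nonuniform samples (Li and Liu, 2026).

The closest earlier results are reductions. De Loera and Onn (2006) represent every rational polytope by three-way tables with prescribed line sums. Their size overhead is polynomial, so it cannot exclude polynomial speed-ups. The NP-hardness of discrete tomography (Gardner et al., 1999) concerns binary images and not the convex problem (2). Linear or nearly linear reductions are known for local marginal polytopes (Průša and Werner, 2013), truss and total-variation linear systems (Kyng and Zhang, 2017), and two-commodity flow (Ding et al., 2022). These write the instance into a freely chosen graph. A fixed translation-invariant operator offers no such freedom.

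In this work we show that this freedom is not needed. We construct fixed MRI, deblurring and CT operators that satisfy (3) with polylogarithmic $L/\mu_{G_\star}$, and for which (2) is equivalent to the general sparse problem at every accuracy.

## 2. Programming the null space: encoding sparse systems in symmetric measurements

Images are functions on $\mathbb Z_n^2$, and $\hat x$ is the unitary Fourier transform. We write $P_\Omega$ for the projection onto a set of frequencies $\Omega$, and $H^\perp$ for the frequencies whose characters are trivial on a subgroup $H$. We consider three kinds of operator.

- **MRI:** $Ax=F_\Omega x:=\hat x|_\Omega$.
- **Deblurring:** $A$ is periodic convolution with a nonnegative kernel.
- **Periodic CT** (cf. Matúš and Flusser, 1993): a *view* is a cyclic subgroup $\Lambda$ of order $n$, and it records the sums of $x$ over the cosets of $\Lambda$. After a one-dimensional Fourier transform and ramp filtering, these data are $(\hat x(\xi)/\sqrt{\mathrm{mult}(\xi)})_{\xi\in\Lambda^\perp}$. Here $\mathrm{mult}(\xi)$ counts all views with $\xi\in\Lambda^\perp$. The full scan $A_{\rm full}$ is an isometry, and $A$ keeps a subset of its views.

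A **$\Delta$-sparse system of size $s$** asks for $y$ with entries in $[0,1]$ such that $My=c$. The vector $c$ is real. The matrix $M$ has entries in $\{0,\pm1\}$, at most $s$ rows and $s$ columns, and between $1$ and $\Delta$ nonzeros in every row and column. Throughout, $s,\Delta\ge2$ and
$$\ell:=\Delta\log_2s.$$
Running times count arithmetic operations, and $x=x_+-x_-$ is the decomposition into positive and negative parts.

We say that $(A,b)$ **$\lambda$-simulates** $(M,c)$ if there are maps $E$ and $D$ with the following properties. Each pixel of $Ey$ is $0$, some $y_j$, or some $1-y_j$. Each $y_j$ and each $1-y_j$ occurs between $1$ and $\lambda$ times. The map $D$ reads off one pixel carrying each $y_j$. Finally, for all real $y$ and $x$,
$$\|AEy-b\|\le\lambda\|My-c\|, \tag{4}$$
$$\|MDx-c\|+\|x-EDx\|\le\lambda\big(\|Ax-b\|+\|x_-\|\big). \tag{5}$$
In particular, $E$ is an affine bijection from the solutions of the system onto $\{x\ge0:Ax=b\}$, and this set lies in $[0,1]^d$.

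We will represent each variable by a small $\pm1$ pattern that most measurements cannot see. Such patterns are the switching components of discrete tomography. The slack layer and the row-column cycles used below are adapted from De Loera and Onn (2006). To connect the patterns without wasting pixels, we use two classical facts.

**Lemma 2.1** (Edge colouring and rearrangeable networks; Alon, 2003; Beneš, 1965).

(a) *A bipartite multigraph with $m$ edges and maximum degree $\Delta$ can be split into $\Delta$ matchings in time $O(m\log m)$.*

(b) *Every permutation of $X=X_1\times\dots\times X_k$ is a product of $2k-1$ permutations, each changing only one coordinate. They can be found in time $O(k|X|\log|X|)$.*

Part (b) follows from (a). Write $X=X_1\times Y$, and join the $Y$-coordinate of each point to that of its image. Colour this regular bipartite multigraph by $X_1$. Change the first coordinate of each point to its colour, recurse in each copy of $Y$, and correct the first coordinate.

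## 3. Main results

**Theorem 3.1.** *For all $s,\Delta$ there is a grid $\mathbb Z_n^2$ with $d=n^2\le s\ell^{O(1)}$ pixels, carrying an MRI operator, a deblurring operator and a periodic CT operator that depend only on $(s,\Delta)$. The MRI and CT operators use at most a fraction $1/\ell$ of the frequencies and views, and the blur kernel has $\ell^{O(1)}$ nonzero entries. Each of these operators $A$ has the following properties.*

(a) *$A^*A$ commutes with all translations. For a cyclic group of pixel permutations, (3) holds on all of $\mathbb R^d$ with $L/\mu_{G_\star}\le\ell^{O(1)}$.*

(b) *For every $\Delta$-sparse system of size $s$, one can compute $b,E,D$ deterministically in time $s\ell^{O(1)}$ such that $(A,b)$ simulates the system with $\lambda=\ell^{O(1)}$.*

The side $n$ above is a product of small primes. If a negligible amount of noise is allowed, the arithmetic of the grid plays no role.

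**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $0<\eta<1/2$, and let $\Gamma'$ be any grid $\mathbb Z_N$ or $\mathbb Z_N^2$ with $d'\ge s(\ell\log(d'/\eta))^C$ pixels. Then there is a frequency set $\Omega'$ of density $O(1/\ell)$, depending only on $(\Gamma',s,\Delta,\eta)$, such that every feasible $\Delta$-sparse system of size $s$ yields data $b'$ for which:*

- *some $x'\in[0,1]^{d'}$ satisfies $\|F_{\Omega'}x'-b'\|\le\eta$;*
- *every $x'\in[0,1]^{d'}$ yields $y$ in the unit box with $\|My-c\|\le\ell^{O(1)}(\|F_{\Omega'}x'-b'\|+\eta)$.*

*Both conversions take time $d'\,\mathrm{polylog}(d'/\eta)$.*

For ordinary parallel-beam CT, regard an $n\times n$ image as a function on the plane that is constant on each pixel. A view records its exact integrals along equally spaced parallel lines.

**Theorem 3.3.** *Fix $k\ge1$. For every $s$ there is a parallel-beam CT operator $A$ with $k+3$ views, $d=O_k(s^{1+8/k})$ pixels and fewer than $d$ rays, with the following property. For every $4$-sparse system of size $s$, one can compute $b,E,D$ in time $O_k(d\log d)$ such that $(A,b)$ simulates the system with $\lambda=d^{O(1)}$.*

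**Corollary 3.4.**

(a) *Suppose that, for one of the families of Theorem 3.1 and noiseless data, an algorithm finds $x\in[0,1]^d$ with $\|Ax-b\|\le\varepsilon\sqrt{Ld}$ in time $\mathcal T(d,\varepsilon)$. Then every feasible $\Delta$-sparse system of size $s$ can be solved to $\|My-c\|\le\varepsilon\sqrt s$ in time*
$$\mathcal T\big(s\ell^{O(1)},\ \varepsilon\ell^{-O(1)}\big)+s\ell^{O(1)}.$$

(b) *Suppose that (2) can be solved to additive error $\varepsilon$ in time $d^a\,\mathrm{polylog}(d/\varepsilon)$, where $a\ge1$, either for one of those families or for MRI on grids whose side is a power of two. Let $B$ be an integer matrix with $N_B$ nonzero entries of magnitude $\mathrm{poly}(N_B)$. Then every feasible program $Bu=c$, $0\le u\le1$, can be solved to residual $\varepsilon$ in time $N_B^a\,\mathrm{polylog}(N_B/\varepsilon)$. For the family of Theorem 3.3, the conclusion holds with exponent $a(1+8/k)$.*

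**Remark 1 (rates).** FISTA gives $\mathcal T=\tilde O(d/\varepsilon)$. By (a), any improvement of the exponent of $1/\varepsilon$ for these symmetric problems carries over to all sparse systems. Conversely, the proof shows that each of the three noiseless problems is equivalent to an $\ell^{O(1)}$-sparse system of size $d$.

The polynomially bounded linear programs of Ding et al. (2022) reduce to the form in (b) by slack variables, scaling and bisection. Suppose that a multistage Group-PGD, or any other method, solved (2) in $\mathrm{poly}(L/\mu_{G_\star},\log(d/\varepsilon))$ iterations of nearly linear cost. It would then solve all such programs in nearly linear time.

**Remark 2 (conditioning).** The hardness does not come from non-uniqueness. If $y^\dagger$ is the only solution of the system, then $x^\dagger=Ey^\dagger$ is the only consistent image. Let $\mu$ be the restricted strong-convexity constant of $M$ at $y^\dagger$, so that $\mu\le\Delta^2$. Since $D$ is $1$-Lipschitz and $E$ is $\sqrt{2\lambda}$-Lipschitz, (4) and (5) give
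$$\mu_C\le\lambda^2\mu,\qquad \mu_C^{-1/2}\le\lambda\big(1+\sqrt{2\lambda/\mu}\big).$$
In Theorem 3.1, therefore, $\mu_C$ and $\mu$ agree up to $\ell^{O(1)}$.

**Remark 3 (compressed sensing).** The MRI operator of Theorem 3.1 samples the zero frequency, so the data fix $\sum_\gamma x(\gamma)$. For a feasible system, the minimizers of $\|x\|_1$ subject to $F_\Omega x=b$ are then exactly the nonnegative solutions. Thus the basis pursuit program of Candès et al. (2006) is universal as well.

### 3.1 The proof of Theorem 3.1

We first rewire the system so that every equation lives on an axis-parallel line. Let $X=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$, with $|X|\ge s$ and $\Delta\le n_i\le q$. Its points are *addresses*, and a *line* is obtained by varying one coordinate. A *type* is a pair consisting of an axis and a number in $\{1,\dots,2\Delta kq\}$. There are $K:=2\Delta k^2q$ types.

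**Lemma 3.5** (Layout). *In time $|X|(\Delta k\log|X|)^{O(1)}$ one can turn $(M,c)$ into a $\Delta$-sparse system $(M',c')$, whose variables $z$ are the $y_j$ and fewer than $2\Delta k$ copies of each, such that:*

1. *each variable has an address, and each address holds at most $2\Delta k$ variables;*
2. *each equation has a line, and its variables have distinct addresses on that line;*
3. *each equation has a type whose axis is the direction of its line, and distinct equations of one type have distinct lines;*
4. *if $\bar y$ sets every copy equal to its original, then $\|M'\bar y-c'\|=\|My-c\|$, and every $z$ with original part $y$ satisfies $\|z-\bar y\|\le2k\|M'z-c'\|$.*

*Proof.* Give the variables distinct addresses $a(j)$ and the equations distinct addresses $a'(e)$. Split the nonzeros of $M$ into matchings numbered $i=0,\dots,\Delta-1$. For matching $i$, extend the injection
$$a(j)\mapsto a'(e)+(i,0,\dots,0),\qquad (e,j)\text{ in matching }i,$$
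to a permutation of $X$, and factor it by Lemma 2.1(b). Each nonzero $(e,j)$ now has a path with at most $2k-1$ axis-parallel moves.

After each move that changes the address, create a copy of $y_j$ at the new address. Add the equation that it equals its predecessor, and assign this equation the line of the move. In equation $e$, replace $y_j$ by the last variable on the path. Assign $e$ the line through $a'(e)$ along the first axis.

An address receives at most one copy per matching and stage, which gives 1. Property 2 holds because $n_1\ge\Delta$. A line carries at most $2\Delta kq$ equations, and numbering them gives 3. The equality in 4 is immediate, and the inequality is Cauchy-Schwarz along each path. ∎

Next we isolate what is needed from the measurements. Consider any family of pixel sets, called *rays*, and let $Rx$ list the sums of $x$ over the rays. Suppose that:

- each variable $v$ of $M'$ has a pattern $\psi_v$ with values in $\{0,\pm1\}$ that takes both signs;
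- the supports $S_v$ of these patterns are disjoint and have at most $\sigma$ pixels each;
- each equation $e$ of $M'$ has an integer-valued image $\theta_e$.

Put $S=\bigcup_vS_v$. A ray is *empty* if it misses $S$. It is a *tie of $v$* if it meets $S$ in exactly two pixels, both in $S_v$, at which $\psi_v$ has opposite signs.

**Lemma 3.6** (Patterns). *Assume that:*

- **(P1)** *every pixel outside $S$ lies on an empty ray;*
- **(P2)** *the ties of $v$ connect $S_v$, for every $v$;*
- **(P3)** *$R\psi_v=\sum_eM'_{ev}R\theta_e$, and the vectors $R\theta_e$ are nonzero with disjoint supports.*

*Let $x^\circ$ be the indicator of the pixels where some $\psi_v$ equals $-1$, and let $x^c=x^\circ+\sum_ec'_e\theta_e$. Then $(R,Rx^c)$ simulates $(M,c)$ with $\lambda=(\sigma\Delta k\|R\|)^{O(1)}$.*

*Proof.* Put $E'z=x^\circ+\sum_vz_v\psi_v$ and $Ey=E'\bar y$. The pixels of $E'z$ are $0$, $z_v$ or $1-z_v$, so $E$ has the required form. By (P3),
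$$R(E'z-x^c)=\sum_e(M'z-c')_e\,R\theta_e .$$
If $v$ occurs in $e$, then $1\le\|R\theta_e\|\le\|R\psi_v\|\le\sqrt\sigma\|R\|$. Therefore
$$\|M'z-c'\|\le\|R(E'z-x^c)\|\le\sqrt\sigma\|R\|\,\|M'z-c'\|, \tag{6}$$
which proves (4).

On an empty ray or a tie, every $R\psi_v$ vanishes. Every equation contains a variable, so by (P3) every $R\theta_e$ vanishes there too. Hence $Rx^c=Rx^\circ$ on ties, and $Rx^c=0$ on empty rays.

Let $x$ be arbitrary, let $\rho=\|R(x-x^c)\|$, and let $x_S=x\mathbf 1_S$. For nonnegative numbers, the sum of squares is at most the square of the sum. By (P1), the norm of $x_+$ outside $S$ is thus at most the norm of $Rx_+$ on the empty rays. On those rays $Rx_+=R(x-x^c)+Rx_-$. Consequently
$$\|x-x_S\|\le\rho+2\|R\|\|x_-\|,\qquad \rho_S:=\|R(x_S-x^c)\|\le\rho+\|R\|\|x-x_S\|. \tag{7}$$

For each $v$ fix a pixel $\gamma_v$ with $\psi_v(\gamma_v)=1$, and set $z_v=x(\gamma_v)$. The function $(x-x^\circ)\psi_v$ equals $z_v$ at $\gamma_v$. Across a tie of $v$ it changes, up to sign, by the corresponding entry of $R(x_S-x^c)$. By (P2), every pixel of $S_v$ is reached from $\gamma_v$ through fewer than $\sigma$ ties. Different variables have different ties, so Cauchy-Schwarz gives
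$$\|x_S-E'z\|\le\sigma\rho_S. \tag{8}$$

Let $y=Dx$ be the original part of $z$. Using (6), Lemma 3.5 and $\|M'\|\le\Delta$, we obtain
$$
\begin{aligned}
\|M'z-c'\|&\le\rho+\|R\|\|x-E'z\|,\\
\|x-Ey\|&\le\|x-E'z\|+2k\sqrt\sigma\,\|M'z-c'\|,\\
\|My-c\|&\le(1+2k\Delta)\|M'z-c'\|.
\end{aligned}
$$
Together with (7) and (8), these prove (5). ∎

We now construct the operators and the patterns.

**Step 1: the grid.** Take consecutive primes above $\Delta$ until the square of their product is at least $s$. Use each of them for two axes of $X$. Then $k$, $q$ and $K$ are $\ell^{O(1)}$, and $s\le|X|\le sq^2$.

By Bertrand's postulate there are distinct primes $r,r_1,r_2,p$, all larger than $q$ and of size $\ell^{O(1)}$, with
$$r\ge2\ell,\qquad r_1,r_2\ge2\Delta^2k,\qquad p\ge(2\ell(K+4))^2.$$
Let $n$ be the product of all the chosen primes. Then $n^2\le s\ell^{O(1)}$, and the Chinese remainder theorem gives
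$$\mathbb Z_n^2\cong\underbrace{\mathbb Z_r}_{\text{slack}}\times X\times\underbrace{\mathbb Z_{r_1}\times\mathbb Z_{r_2}}_{\text{board}}\times\underbrace{\mathbb Z_p^2}_{\text{plane}}\times\underbrace{\mathbb Z_r\times\mathbb Z_{r_1}\times\mathbb Z_{r_2}}_{\text{unused}}.$$
All patterns will be supported where the unused coordinates are zero.

There are $\varphi(p-1)\ge\sqrt{(p-1)/2}\ge K+1$ primitive roots modulo $p$. Identify the types with $K$ of them, and reserve another one, $\tau_0$, as an idle type. In the plane, let $C_\tau=\{(t,\tau t):t\in\mathbb Z_p\}$.

The rays are the cosets of the following $K+4$ subgroups, which form the family $\mathcal H$:

- the slack axis $\mathbb Z_r$;
- the two coordinate axes of the plane;
- $\mathbb Z_{r_1}\times C_1$ and $\mathbb Z_{r_2}\times C_1$;
- for each type $\tau$, the subgroup $H_\tau=(\text{axis of }\tau\text{ in }X)\times\mathbb Z_{r_1}\times\mathbb Z_{r_2}\times C_\tau$.

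They do not depend on $(M,c)$. Their orders are squarefree and of size $\ell^{O(1)}$, and
$$\sum_{H\in\mathcal H}\frac1{|H|}\le\frac1r+\frac{K+4}p\le\frac1\ell. \tag{9}$$

**Step 2: a rigid pattern visible from two directions.** For a primitive root $\tau$, put $\phi_\tau=\mathbf 1_{C_\tau}-\mathbf 1_{C_1}$. Non-parallel lines of $\mathbb Z_p^2$ meet exactly once, so:

- the line sums of $\phi_\tau$ vanish in every direction except $C_\tau$ and $C_1$;
- its sums in direction $C_\tau$ are nonzero;
- its sums in direction $C_1$ do not depend on $\tau$.

Each axis-parallel line avoiding the origin contains exactly one $+1$ and one $-1$ of $\phi_\tau$. These lines join $(t,t)$ to $(t,\tau t)$, and then to $(\tau t,\tau t)$. Since $\tau$ is a primitive root, they connect the whole support. Also, the line $C_1+(0,1)$ meets the support exactly once, at a $+1$.

**Step 3: the variables.** Number the variables at each address by $\nu=0,\dots,2\Delta k-1$. Variable $v$ with number $\nu$ receives $2\Delta$ *tokens* on the board. For $t=0,\dots,\Delta-1$, it has

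- a positive token at $(\Delta\nu+t,\ \Delta\nu+t)$;
- a negative token at $(\Delta\nu+t,\ \Delta\nu+((t+1)\bmod\Delta))$.

These form one alternating row-column cycle. No other variable at that address uses the same rows or columns.

For each equation $e$ containing $v$, give a separate token of sign $M'_{ev}$ the type $\tau(e)$ of $e$. The remaining tokens have type $\tau_0$. With $a(v)$ the address of $v$, and $a_e$ any address on the line of $e$, define
$$\psi_v=(\delta_0-\delta_1)\otimes\delta_{a(v)}\otimes\sum_{\text{tokens of }v}\text{sign}\cdot\delta_{\text{position}}\otimes\phi_{\text{type}},$$
$$\theta_e=(\delta_0-\delta_1)\otimes\delta_{a_e}\otimes\delta_{(0,0)}\otimes(\phi_{\tau(e)}-\phi_{\tau_0}).$$
The supports $S_v$ are disjoint, and we may take $\sigma=8\Delta p$.

*Verification of (P1).* Take a pixel outside $S$. If its slack coordinate is $0$ or $1$, its slack ray is empty. Otherwise its ray along either axis of the plane is empty.

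*Verification of (P2).* Slack rays tie the two layers together. By Step 2, the axes of the plane connect the pixels of each token within a layer. Two tokens of $v$ that share a row or column have opposite signs. They are tied by the ray formed by that row or column times $C_1+(0,1)$.

*Verification of (P3).* Both $\psi_v$ and $\theta_e$ sum to zero along the slack axis and the axes of the plane. They also sum to zero on cosets of $\mathbb Z_{r_i}\times C_1$. Indeed, the $C_1$-sums of $\phi_\tau$ do not depend on $\tau$, and the signs in each row and column cancel.

A coset of $H_\tau$ sees only tokens of type $\tau$. It sums over their board positions and over their addresses along one line. That line belongs to at most one equation $e$ of type $\tau$, and the tokens seen are exactly those assigned to $e$. Hence $R\psi_v=\sum_eM'_{ev}R\theta_e$. The vector $R\theta_e$ is nonzero and is supported on cosets of $H_{\tau(e)}$ above the line of $e$. By Lemma 3.5, these supports are disjoint.

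**Step 4: the three operators.** Put $\Omega=\bigcup_{H\in\mathcal H}H^\perp$. By (9), its density is at most $1/\ell$. The operator $R^TR$ is the Fourier multiplier $\sum_H|H|\mathbf 1_{H^\perp}$. This vanishes off $\Omega$ and lies between $1$ and $\ell^{O(1)}$ on $\Omega$.

For MRI take $A=F_\Omega$. For deblurring take the kernel $\sum_H\mathbf 1_H$, so that $A=R^TR$. For CT take the views that contain some $H\in\mathcal H$.

To analyse the last choice, note that a view is a choice of one line through the origin of $\mathbb Z_\pi^2$ for each prime $\pi\mid n$. The fraction of views containing $H$ is $\prod_{\pi\mid|H|}(\pi+1)^{-1}$. By (9), we keep at most a fraction $1/\ell$ of them.

The multiplier of $A^*A$ at $\xi$ is the fraction kept among the views with $\xi\in\Lambda^\perp$. It vanishes off $\Omega$. If $\xi\in H^\perp$, these views form a product set over the primes, and for $\pi\mid|H|$ the $\pi$-part of $H$ is one of the at most $\pi+1$ admissible lines. So the multiplier lies between $|H|^{-2}$ and $1$.

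In all three cases, $\|Av\|$ and $\|Rv\|$ agree up to a factor $\ell^{O(1)}$ for every $v$. Lemma 3.6 now gives part (b) with $b=Ax^c$, which is computed by FFT.

**Step 5: the symmetry.** Being a Fourier multiplier, $A^*A$ commutes with translations. Identify the factor $\mathbb Z_r^2$ of the grid with the field $\mathbb F_{r^2}$. Let $g$ multiply this factor by a generator of $\mathbb F_{r^2}^\times$ and fix the other factors. Put
$$(T_gv)(\gamma)=v(g\gamma),\qquad G_\star=\{g^j:|j|\le(r+1)/2\}.$$
The elements of $G_\star$ carry the slack axis $H$ onto all $r+1$ lines through the origin of $\mathbb Z_r^2$. Every character is trivial on one of these lines. Hence
$$\sum_{g'\in G_\star}\|P_\Omega T_{g'}v\|^2\ge\sum_{g'\in G_\star}\|P_{(g'H)^\perp}v\|^2\ge\|v\|^2 .$$
Together with Step 4, this proves part (a). ∎

### 3.2 The proof of Theorem 3.2

We repeat the image periodically under a smooth window. Similar windows are used in sparse Fourier algorithms (Hassanieh et al., 2012).

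**The transfer map.** Let $N\ge2nh$. Let $\omega$ be the $h$-fold convolution of $\mathbf 1_{\{0,\dots,2n-1\}}$, scaled so that $\|\omega\|^2=n$. Define $J:\mathbb R^{\mathbb Z_n}\to\mathbb R^{\mathbb Z_N}$ by
$$(Jx)(t)=\omega(t)\,x(t\bmod n),\qquad0\le t<N.$$
If $\alpha$ has distance at least $1/(2n)$ from $\mathbb Z$, then
$$\Big|\sum_t\omega(t)e^{2\pi i\alpha t}\Big|=\|\omega\|_1\Big|\frac{\sin2\pi n\alpha}{2n\sin\pi\alpha}\Big|^h\le\sqrt{Nn}\,2^{-h}.$$

Let $e_\xi$ be a character of $\mathbb Z_n$, scaled to unit norm. Let $I_\xi$ be the set of frequencies $\xi'\in\mathbb Z_N$ for which $\xi'/N-\xi/n$ has distance less than $1/(2n)$ from $\mathbb Z$. These bands are disjoint, and each has at most $2N/n$ elements. The vector $Je_\xi$ has unit norm, and its Fourier coefficients outside $I_\xi$ have modulus at most $2^{-h}$. In two dimensions, tensor products of the maps and products of the bands have the same two properties.

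Let $J_0e_\xi=P_{I_\xi}Je_\xi$ and $\Omega'=\bigcup_{\xi\in\Omega}I_\xi$. Then $P_{\Omega'}J_0=J_0P_\Omega$, and the vectors $J_0e_\xi$ are orthogonal. If the target grid has at most $d'$ pixels, the Frobenius norm gives $\|J-J_0\|\le d'2^{-h}$. For $2^h\ge d'$ it follows that
$$\|J^TJ-I\|\le\eta_1,\qquad\|P_{\Omega'}J-JP_\Omega\|\le\eta_1,\qquad\eta_1=O(d'2^{-h}). \tag{10}$$

Start from the grid and the set $\Omega$ of Theorem 3.1. For $\Gamma'=\mathbb Z_N^2$, apply the construction once. For $\Gamma'=\mathbb Z_N$, apply it twice, with $N_1=2nh$:
$$\mathbb Z_n^2\ \to\ \mathbb Z_{N_1}\times\mathbb Z_{N_1+1}\cong\mathbb Z_{N_1(N_1+1)}\ \to\ \mathbb Z_N.$$
Take $h$ to be a large constant times $\log(d'/\eta)$. Both cases need only $d'\ge12n^2h^3$, which holds for large $C$. The resulting $J$ satisfies (10), is nonnegative, and has at most one nonzero entry per row. Its norm, and hence each entry, is at most $2$. The density of $\Omega'$ is at most $8/\ell$.

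**The reduction.** Set $b'=\frac12F_{\Omega'}Jx^c$. If $y$ solves the system, then $P_\Omega(Ey-x^c)=0$. The image $x'=\frac12JEy$ lies in the box, and by (10) its residual is at most $\eta_1\|Ey-x^c\|$.

Conversely, given $x'$ in the box, put $x=2J^Tx'\ge0$. Since $x-x^c=J^T(2x'-Jx^c)+(J^TJ-I)x^c$, (10) gives
$$\|P_\Omega(x-x^c)\|\le4\|F_{\Omega'}x'-b'\|+\eta_1\big(\|2x'-Jx^c\|+\|x^c\|\big).$$
Feasibility implies $|c_e|\le\Delta$. All the norms multiplying $\eta_1$ are therefore polynomial in $d'$, and our choice of $h$ makes these error terms at most $\eta$.

Now apply (5) and clip $Dx$ to the unit box. Both $(Dx)_j$ and $1-(Dx)_j$ are pixels of $EDx$, and $x\ge0$. So clipping moves $Dx$ by at most $\|x-EDx\|$, which (5) also bounds. ∎

### 3.3 The proof of Theorem 3.3

Apply Lemma 3.5 with $\Delta=4$ and $X=\{0,\dots,q-1\}^k$, where $q=\max(4,\lceil s^{1/k}\rceil)$. Number the types $0,\dots,K-1$, and number the variables at each address by $\nu$ as before.

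**Step 1: patterns in a high-dimensional grid.** We first work in $\mathbb Z\times\mathbb Z^k\times\mathbb Z^2$, whose factors we call slack, address and label. The rays are the axis-parallel lines. Put
$$\chi_a=\bigotimes_{j=1}^k(\delta_{2a_j}-\delta_{2a_j+1}),\qquad\zeta_\tau=(\delta_{2\tau}-\delta_{2\tau+1})^{\otimes2}.$$
Let $\chi_a^i$ be $\chi_a$ with its $i$-th factor replaced by $\delta_{2a_i}$. Write $i(e)$ for the axis of equation $e$.

Let $v$ have address $a$ and number $\nu$, and let it occur in the equations $e_1,\dots,e_f$. Their lines all pass through $a$, so their types are distinct. For $1\le t\le f$, choose a point $(\alpha_t,\beta_t)$ at which $M'_{e_tv}\zeta_{\tau(e_t)}=-1$. Give $v$ the private label
$$\alpha_0=\beta_0=-1-\nu-2\Delta k\sum_ja_j .$$
Distinct variables on a common line of $X$ have different private labels. With indices modulo $f+1$, define
$$Z_v=\sum_{t=0}^f\big(\delta_{(\alpha_t,\beta_t)}-\delta_{(\alpha_t,\beta_{t+1})}\big),$$
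$$\psi_v=(\delta_0-\delta_1)\otimes\Big(\chi_a\otimes Z_v+\sum_{t=1}^fM'_{e_tv}\,\chi_a^{i(e_t)}\otimes\zeta_{\tau(e_t)}\Big),$$
$$\theta_e=(\delta_0-\delta_1)\otimes\chi_{a_e}^{i(e)}\otimes\zeta_{\tau(e)}.$$

All ray sums of $(\delta_0-\delta_1)\otimes\chi_a\otimes Z_v$ vanish. The sums of $\theta_e$ are nonzero only in direction $i(e)$, and they do not depend on the choice of $a_e$ on the line of $e$. Two distinct equations differ in direction, line or type, so these sums have disjoint supports. This proves (P3).

The table $Z_v$ is a single alternating row-column cycle. Adding $M'_{e_tv}\zeta_{\tau(e_t)}$ cancels the point $(\alpha_t,\beta_t)$ and reroutes the cycle through the other three corners of that square. At each slack and address position in its support, $\psi_v$ is therefore again a single alternating cycle with values $\pm1$.

Two variables at one address share no equation, by Lemma 3.5. They thus share no type, and use disjoint rows and columns. So the supports $S_v$ are disjoint, and the label rays along each cycle are ties. The different cycles of $v$ are tied to each other by the slack and address rays through the label $(\alpha_0,\beta_0)$. This proves (P2), with $\sigma=O(2^k)$.

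**Step 2: projection to the plane.** Put $k'=k+3$ and $Q=3K$. After translating the labels, all patterns lie in $\{0,\dots,Q-1\}^{k'}$. Let $h=\lceil k'/2\rceil$, and let $W$ be the power of two in $(5k'Q,10k'Q]$. Define the primitive vectors
$$V_j=(W^{h+1}+W^j+1,\ 1)\quad(1\le j\le h),\qquad V_j=(W^{h+1}+1,\ W^{j-h})\quad(h<j\le k'),$$
and put $\Phi(u)=\sum_ju_jV_j$. A sum of powers of $W$ with integer coefficients of modulus less than $W$ vanishes only if all coefficients vanish. Applying this to both coordinates gives, for integer $u$,
$$\|u\|_1<W,\quad\Phi(u)=0\quad\Longrightarrow\quad u=0. \tag{11}$$

The map $\Phi$ sends our box into the $n\times n$ grid with $n=2k'QW^{h+1}$. This grid has
$$d\le W^{2h+4}\le W^{k+8}=O_k(s^{1+8/k})$$
pixels. Take as rays the lattice lines in the directions $V_1,\dots,V_{k'}$. Two pixels on a ray of direction $V_i$ differ by $tV_i$, with $t$ an integer and $|t|<2k'Q$.

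By (11), $\Phi$ is injective on the box, and two of its points land on a common ray of direction $V_i$ exactly when they differ only in coordinate $i$. So (P2) and (P3) survive the projection.

For (P1), take a pixel outside $\Phi(S)$ whose slack ray is not empty. It equals $\Phi(u')$, where $u'$ arises from a point of $S$ by moving the slack coordinate out of $\{0,1\}$ by less than $2k'Q$. Suppose its ray in a label direction met $\Phi(S)$. This would give a relation of $\ell_1$-norm less than $5k'Q$ with a nonzero slack coordinate, contradicting (11). Thus Lemma 3.6 applies, with $\lambda=d^{O(1)}$.

**Step 3: line integrals.** For a direction $V=(V',V'')$, let the view record the integrals of the image along the lines $V''\gamma_1-V'\gamma_2=t$, $t\in\mathbb Z$. All views together use at most $3k'W^{h+1}n<d$ lines.

As a function of $t$, the chord length through a pixel is a translate of the trapezoid
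$$\frac{\|V\|}{V'V''}\,\mathbf 1_{[0,V']}*\mathbf 1_{[0,V'']}.$$
Up to a shift and the scalar in front, the generating function of the recorded integrals is therefore that of the lattice sums multiplied by
$$\frac{(1-z^{V'})(1-z^{V''})}{(1-z)^2}.$$
This multiplication and its inverse on the range consist of finite differences and running sums over $O(d)$ terms. They take linear time and have norm $d^{O(1)}$. Hence $\|Av\|$ and $\|Rv\|$ agree up to $d^{O(1)}$, and $b=Ax^c$ proves the theorem. ∎

### 3.4 The proof of Corollary 3.4

For (a), run the algorithm on the data of Theorem 3.1 and return $Dx$. The data are noiseless by (4), and (5) bounds the residual.

For (b), let $|B_{ij}|<2^\beta$, with $\beta=O(\log N_B)$. We use a standard binary expansion. Two kinds of gate keep values in $[0,1]$:

- a copy, $z=z'$;
- an average, written as $z=\tilde z$ and $z+\tilde z=z'+z''$, where omitting $z''$ gives a halving.

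Use a chain of copies to produce one copy of $u_j$ for each nonzero $B_{ij}$, and halve each such copy $\beta$ times. Then $2^{-\beta}(Bu)_i$ is a signed sum of the resulting variables. Average its positive terms and its negative terms in two binary trees of the same least sufficient depth $t_i$, with missing leaves treated as zero. Require the two roots to differ by $2^{-\beta-t_i}c_i$.

This is a feasible $4$-sparse system of size $O(N_B\beta)$. By induction along the gates, each variable differs from its intended function of $u$ by at most the $\ell_1$-norm of the residual. So a residual of $\varepsilon/\mathrm{poly}(N_B)$ in this system gives $\|Bu-c\|\le\varepsilon$.

Now apply Theorem 3.1, 3.2 or 3.3. In Theorem 3.2, use the smallest admissible grid of the given kind. It suffices to take $\eta$ and the additive error in (2) equal to $(\varepsilon/N_B)^{O(1)}$. ∎

## 4. Verification on a small example

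The basic pattern of Section 3.1 can be checked by hand. For $p=5$ and $\tau=2$, with rows indexed by the first coordinate,
$$\phi_2=\begin{pmatrix}0&0&0&0&0\\0&-1&1&0&0\\0&0&-1&0&1\\0&1&0&-1&0\\0&0&0&1&-1\end{pmatrix}.$$
Rows and columns join its eight pixels in the single cycle
$$(1,1),\ (1,2),\ (2,2),\ (2,4),\ (4,4),\ (4,3),\ (3,3),\ (3,1).$$
So an image on this support with zero row and column sums is a multiple of $\phi_2$, and it stores one number.

The sums along slopes $3$ and $4$ vanish. Along slope $2$ they are $(4,-1,-1,-1,-1)$, which passes the number to one equation. Along slope $1$ they are $(-4,1,1,1,1)$, the same as for $\phi_3$, which lets tokens of different types share the number.

## 5. Conclusion

We have shown that box-constrained MRI, deblurring and periodic CT are equivalent, up to polylogarithmic factors, to general sparse linear feasibility. This holds with a fixed operator whose group completion is well conditioned. A general acceleration theorem for (2) must therefore either improve linear programming itself or assume more than symmetry of the operator. The near-invariance of $x^\dagger$ used by Tang and Xu is such an additional assumption, and it gives speed down to their error floor.

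These are worst-case completeness results, and they do not give unconditional superlinear lower bounds. Our sampling patterns are specially designed. The detectors of Theorem 3.3 are much finer than the pixels, as they must be if a bounded number of views is to carry almost $d$ numbers. Random Fourier masks, and equally spaced views at pixel resolution, remain open.
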